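# Optimal Approximation of Maximum Likelihood Embeddings of Logistic Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic Random Dot Product Graph (RDPG) can be fit by rescaling the top eigenvectors of the mean-centered adjacency matrix. We ask what fraction of the attainable log-likelihood gain this method captures on an arbitrary graph, and whether an efficient method can capture more. We consider graphs with $n$ nodes and density bounded away from zero and one, and a fixed latent dimension. The answer depends on an eigenvalue that the method never computes. If the centered matrix has largest eigenvalue $a$ and smallest eigenvalue $-b$, the approximation ratio is $O(1+\kappa\log(n/b))$, where $\kappa=b/a$. This order is attained throughout the range $\sqrt n\lesssim a,b\lesssim n$. Over all graphs the worst ratio is $\Theta(n)$, and comparing the output with one explicit embedding lowers it to $O(\sqrt n)$. Under the planted clique conjecture, the resulting method has the best possible exponent: on graphs with $\kappa\le n^\gamma$, the optimal polynomial-time exponent is $\min(\gamma,1/2)$. This holds even in one latent dimension.

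## 1 Introduction

Latent space models describe a network by giving each node a position and letting the positions determine the edge probabilities. Hoff et al. [1] introduced such models with a logistic link, and Young and Scheinerman [2] studied models based on dot products. The likelihood of these models is not concave in the positions, so in practice its maximizer is often replaced by a spectral embedding.

O'Connor, Médard and Feizi [3] gave a likelihood-based argument for this replacement over the logistic RDPG. Their method computes the leading eigenvectors of the mean-centered adjacency matrix and chooses their weights by logistic regression. Their guarantee is unusual in that it concerns a single graph, with no sampling assumption. It is conditional, however: the unknown maximizer must consist of short vectors, none much longer than the average.

Other analyses assume that the graph is drawn from the model. Ma et al. [4] studied gradient methods with a spectral initialization, and Li et al. [5] studied the maximum likelihood estimator under boundedness constraints. Dalavai and Chandna [6] showed that a centered spectral embedding can be biased at fixed signal strength, and that it is consistent in a regime of shrinking signal. On the computational side, Baldin and Berthet [7] derived a planted clique lower bound for a logistic network model with observed covariates and a sparse parameter. To our knowledge, the approximability of the logistic RDPG likelihood itself has not been determined.

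In this paper, we treat the method of [3] as an approximation algorithm, with no assumption on the maximizer or on the origin of the graph. We measure an embedding by its log-likelihood gain over the Erdős–Rényi model. We show that, up to a constant factor, whatever the method misses is carried by a small set of hub nodes. The most negative eigenvalue limits how much these hubs can contribute. This leads to matching upper and lower bounds on the approximation ratio. We then show that a hidden clique can serve as a set of hubs, which gives a matching barrier for all polynomial-time methods.

Our upper bound uses the row reweighting lemma of Cohen et al. [8]. The idea of rescaling a low-rank representation before applying a spectral estimate goes back to Forster's bound on sign rank [9].

## 2 Likelihood Gains of Logistic Random Dot Product Graphs

In this section, we define the approximation problem and bound the approximation ratio of the spectral method. All proofs are in Section 6.

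### 2.1 Definitions

Fix $\eta\in(0,1/5]$. Throughout, $A$ is the adjacency matrix of a simple graph with $n$ nodes and edge density $p\in[\eta,1-\eta]$. We write $q=1-p$, and the latent dimension is $d\le n$. Positive constants $c,C$ depend only on $\eta$, and $c_d,C_d$ may also depend on $d$. Their values may change between occurrences.

**Definition 1 (Logistic RDPG).** Given $V\in\mathbb R^{n\times d}$ with rows $v_i$, let $X=VV^T$. Each edge is present independently with probability
$$P_{ij}=\frac{pe^{X_{ij}}}{q+pe^{X_{ij}}}.$$

This is the logistic link with its offset set by the edge density, as in [3]. The choice $X=0$ gives the Erdős–Rényi model.

**Definition 2 (Gain).** The gain of $X$ and the optimal gain are
$$\Gamma(X)=\log\frac{P(A\mid X)}{P(A\mid 0)},\qquad \mathrm{OPT}=\sup_{V\in\mathbb R^{n\times d}}\Gamma(VV^T).$$

The gain is half of the explained deviance. Subtracting the baseline matters because, for a weakly structured graph, even $X=0$ approximates the optimal log-likelihood within a factor $1+o(1)$.

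**Definition 3 (Spectral gain).** Let $B_{ij}=A_{ij}-p$ for $i\ne j$, and $B_{ii}=0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_1,\dots,e_n$. The gain of the method of [3] is
$$\mathrm{SPEC}=\sup_{t_1,\dots,t_d\ge0}\Gamma\Big(\sum_{k\le d}t_ke_ke_k^T\Big).$$
With $\lambda^+=\max(\lambda,0)$, we also set
$$a=\lambda_1,\qquad b=-\lambda_n,\qquad \kappa=b/a,\qquad \Lambda^2=\sum_{k\le d}(\lambda_k^+)^2.$$

Centering the diagonal as well would not change the eigenvectors. Our statements hold for every choice of eigenvectors when eigenvalues are repeated.

### 2.2 Approximate Maximum-Likelihood Inference

Algorithm 1 is the method of [3] with one additional candidate, which fits the neighborhood of a single node.

> **Algorithm 1: Approximate ML inference for the logistic RDPG**
>
> **Require:** adjacency matrix $A$, dimension $d$.
>
> 1. Compute the top eigenvectors $e_1,\dots,e_d$ of $B$.
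> 2. Fit $t_1,\dots,t_d\ge0$ by logistic regression, and form the embedding with columns $\sqrt{t_k}\,e_k$. Any coefficients with gain at least that of $t_k=4\lambda_k^+$ suffice.
> 3. Form the one-dimensional *star embedding*, with $v_1=n/\eta$ and $v_j=(2A_{1j}-1)\eta/n$ for $j>1$.
> 4. Return the embedding with the larger gain.

We derive its guarantee in four lemmas. The first evaluates the two candidates.

**Lemma 1.** *The coefficients $t_k=4\lambda_k^+$ have gain at least $\Lambda^2$. The star embedding has gain at least $\eta n/8$.*

It remains to bound $\mathrm{OPT}$. Define
$$\phi(x)=\log(q+pe^x)-px,\qquad \ell_y(x)=yx-\phi(x),$$
so that $\Gamma(X)=\sum_{i<j}\ell_{B_{ij}}(X_{ij})$. It is convenient to add a loop at each node. Let $\bar B=B+qI$, and for any $n\times n$ matrix $Z$ let
$$G(Z)=\sum_{i,j}\ell_{\bar B_{ij}}(Z_{ij}).$$
Since $\ell_q(x)\ge0$ for $x\ge0$, we have $2\Gamma(X)\le G(X)$ for $X\succeq0$.

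Let $R(h)$ be the supremum of $G(Z)$ over matrices of rank at most $d$ with at most $h$ nonzero rows. It measures what $h$ hubs can gain from the whole network. The next lemma separates the hubs from the other nodes.

**Lemma 2.** *There is an integer $1\le h\le\min(n,C\sqrt d\,\Lambda)$ such that*
$$\mathrm{OPT}\le C\Lambda^2+R(h).$$

The positions of the hubs may have very different lengths, so a Taylor expansion does not control $R(h)$. Instead, we show that a column with a large gain has a large projection on a subspace that does not depend on the column. Write $L=\log(1/\eta)$ and $c_0=\eta/12$, and let $P_E$ be the orthogonal projection on a subspace $E$.

**Lemma 3.** *Let $E\subseteq\mathbb R^n$ have dimension at most $d$, and let $k>0$. There is a diagonal matrix $D$ with diagonal entries in $[0,1]$, at most $kd$ of them different from one, such that:*

*(i) every $z\in DE$ satisfies $k\|z\|_\infty^2\le\|z\|_2^2$;*

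*(ii) if $y\in\{q,-p\}^n$ and $x\in E$ satisfy $\sum_i\ell_{y_i}(x_i)>(L+1)kd$, then $\|P_{DE}\,y\|_2^2>c_0^2k$.*

Part (i) is the result of Cohen et al. [8]. Applying part (ii) at dyadic values of $k$ gives the following key estimate.

**Lemma 4.** *For $1\le h\le n$,*
$$R(h)\le Cd^{3/2}(a+b)h+Cd^2ab\,\log\Big(2+\frac{hn}{dab}\Big).$$

Together, these lemmas give a guarantee for every graph with density in $[\eta,1-\eta]$.

**Theorem 1.** *The spectral method satisfies*
$$\frac{\mathrm{OPT}}{\mathrm{SPEC}}\le C\min\Big\{d^2\Big(1+\kappa\log\frac nb\Big),\ n\Big\}.$$
*The gain $\mathrm{ALG}$ of Algorithm 1 satisfies*
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\le C\min\Big\{d^2\Big(1+\kappa\log\frac nb\Big),\ \sqrt{dn}\Big\}.$$

These bounds can be evaluated from the observed graph. For fixed $d$, the ratio is bounded when $b\le a/\log n$. This case includes the symmetric assortative two-block model with fixed edge probabilities, where $a\asymp n$ and $b\asymp\sqrt n$. The ratio is $O(\log n)$ whenever the largest eigenvalue is also the largest in absolute value.

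## 3 Performance over Worst-Case Networks

In this section, we show that Theorem 1 gives the correct order for the spectral method.

**Theorem 2.** *Fix $d$, and let $n$ be sufficiently large.*

*(i) For all $\alpha,\beta\in[\sqrt n,n]$, there is a graph of density $1/2+o(1)$ such that $a/\alpha$ and $b/\beta$ lie in $[c_d,C_d]$ and*
$$\mathrm{OPT}\ge c_d\Big(1+\kappa\log\frac nb\Big)\mathrm{SPEC}.$$

*(ii) There is a graph of density $1/2+o(1)$ with $\mathrm{OPT}\ge c_d\,n\,\mathrm{SPEC}$.*

The graph in part (i) contains groups of hubs of geometrically decreasing sizes, paired with groups of followers of geometrically increasing sizes. Each pair of groups offers a gain of order $ab$. Adding more pairs does not increase the order of the extreme eigenvalues. A single latent coordinate can nevertheless collect all the gains, by placing the groups at different scales.

In particular, for fixed $d$ the worst ratio is $\Theta(\log n)$ among graphs with $\kappa\le 1$, and it is $\Theta(n)$ among all graphs.

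## 4 Performance of Polynomial-Time Methods

We next ask whether another efficient method can avoid the factor $\kappa$. We use the standard conjecture on the planted clique problem [10], [11]. Below, "with high probability" means with probability tending to one.

**Definition 4 (Planted clique conjecture).** For each $\epsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two distributions with both error probabilities tending to zero: the random graph $\mathcal G(m,1/2)$, and the same graph with a clique added on $\lceil m^{1/2-\epsilon}\rceil$ random nodes.

The *join* of two graphs is their disjoint union together with all edges between them. Consider the join of two copies of $\mathcal G(m,1/2)$, which has density about $3/4$. Its division into two parts is disassortative, so a dot product model cannot use it directly. A clique of size $k$ in one part changes this. Its members can act as hubs for the whole other part, with a gain of order $km$. The next lemma shows that, without a planted clique, no embedding gains much more than the star.

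**Lemma 5.** *Fix $d$, and let $A^\circ$ be the join of two independent copies of $\mathcal G(m,1/2)$, on $N=2m$ nodes. With high probability, every $d$-dimensional embedding of $A^\circ$ has gain at most $C_dN\log^2N$. This holds simultaneously for all baseline probabilities $p$ with $|p-3/4|\le N^{-1/2}$.*

**Theorem 3.** *Assume the planted clique conjecture. Fix $d\ge1$ and $0<\delta<\gamma\le1/2$. No randomized polynomial-time algorithm returns, on every graph with $\kappa\le n^\gamma$ and with probability at least $2/3$, an embedding with gain at least*
$$n^{-(\gamma-\delta)}\,\mathrm{OPT}.$$
*The same holds for returning a number between this quantity and $\mathrm{OPT}$.*

By Theorems 1 and 3, for every $\gamma>0$ the optimal exponent on graphs with $\kappa\le n^\gamma$ is $\min(\gamma,1/2)$. The method of [3] attains it when $\gamma\le1/2$, and Algorithm 1 attains it for all $\gamma$.

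**Remark 1.** The hardness comes from the constraint $X\succeq0$. Suppose that $G$ is maximized over all matrices $Z$ of rank at most $d$. Let $\sigma^2\ge cn$ be the sum of the $d$ largest squared singular values of $\bar B$. By Lemma 3, at most $Cd\sigma^2/t$ columns of $Z$ gain more than $t$. Integrating over $1\le t\le Ln$ gives $G(Z)\le Cd\sigma^2\log n$. Four times the best rank-$d$ approximation of $\bar B$ has $G\ge2\sigma^2$, so this relaxed problem has ratio $O(d\log n)$.

## 5 Discussion

We determined the worst-case likelihood performance of spectral embedding over the logistic RDPG, up to constants depending on the dimension. We also showed that, under the planted clique conjecture, a small modification of the method cannot be improved by any fixed power of $n$. Theorems 1 and 2 are unconditional. Negative eigenvalues are usually taken as a reason to use an indefinite model [12]. Here they also measure how difficult the positive semidefinite model is to fit.

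Several questions remain. Our constants grow as the density approaches zero or one, so the bounds are not sharp for sparse networks. We have kept the offset at the value used in [3], and we have not optimized the dependence on $d$. Finally, Theorem 3 does not resolve logarithmic factors. We do not know whether an efficient method has a constant ratio on graphs with $\kappa\le1$.

## 6 Proofs

We first collect some elementary facts. For $y\in\{q,-p\}$, the function $\ell_y$ is concave and 1-Lipschitz, with $\ell_y(0)=0$ and $\ell_y\le L$. Since $pqe^{-|x|}\le\phi''(x)\le1/4$ and $\phi(0)=\phi'(0)=0$, convexity gives
$$c_0\min(x^2,|x|)\le\phi(x)\le x^2/8.\tag{1}$$

Concavity gives $\ell_y(\theta x)\ge\theta\ell_y(x)$ for $\theta\in[0,1]$. Hence
$$\ell_y(x)\le\sum_r\ell_y(\theta_rx)\qquad\text{whenever }\theta_r\ge0\text{ and }\sum_r\theta_r=1.\tag{2}$$

Let $X$ be symmetric of rank at most $d$. Let $D$ be diagonal with diagonal entries in $[0,1]$, at most $h$ of them different from one. Applying (2) entrywise to
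$$X=DXD+(I-D)X+DX(I-D),$$
and using $G(Z^T)=G(Z)$ and $\ell_y\le L$, we obtain
$$G(X)\le G(DXD)+2R(h),\qquad R(h)\le Lhn.\tag{3}$$
Facts (1)–(3) and Lemma 3 hold for any baseline $p\in[\eta,1-\eta]$, whether or not it equals the density.

When $p$ is the density, $\operatorname{Tr}B=0$ and $\|B\|_F^2=pq\,n(n-1)$. It follows that
$$b,\Lambda\le n/2,\qquad ab\ge cn,\qquad \max(a,c\sqrt d)\le\Lambda\le\sqrt d\,a.\tag{4}$$
The second bound follows from $\operatorname{Tr}[(aI-B)(B+bI)]\ge0$. For the bound $\Lambda\ge c\sqrt d$, the positive eigenvalues sum to at least $\|B\|_F/2\ge cn$. Thus $\sum_{k\le d}\lambda_k^+\ge cd$, and the Cauchy–Schwarz inequality applies. In particular, $a\ge c$.

**Proof of Lemma 1.** For $X=\sum_{k\le d}4\lambda_k^+e_ke_k^T$, inequality (1) gives
$$2\Gamma(X)\ge\langle B,X\rangle-\|X\|_F^2/8=2\Lambda^2.$$
In the star embedding, each pair $(1,j)$ gains $-\log(p+q/e)$ or $-\log(q+p/e)$. Both are at least $\eta/2$. Every other pair has $|X_{ij}|=\eta^2/n^2$, so these pairs lose at most $\eta^2/2$ in total. The gain is at least $\eta(n-1)/2-\eta^2/2\ge\eta n/8$. ∎

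**Proof of Lemma 2.** Put $\bar\Lambda=\Lambda+\sqrt d$, which is at most $C\Lambda$ by (4). Suppose that $Y\succeq0$ has rank at most $d$ and entries in $[-1,1]$. Von Neumann's trace inequality and (1) give
$$G(Y)\le\bar\Lambda\|Y\|_F-c_0\|Y\|_F^2.\tag{5}$$

Let $h=\min(n,\lceil\sqrt d\,\bar\Lambda/c_0\rceil)$, and let $X=VV^T$. By (3), it suffices to find $D$ with at most $h$ diagonal entries different from one and with $G(DXD)\le C\Lambda^2$. If $h=n$, take $D=0$. Otherwise, let $\rho$ be the $h$-th largest of the lengths $\|v_i\|_2$. Let $D$ shrink each longer vector to length $\rho$, and put $X'=DXD$.

If $\rho\le1$, then (5) gives $G(X')\le\bar\Lambda^2/(4c_0)$.

If $\rho>1$, then $Y=X'/\rho^2$ has entries in $[-1,1]$ and trace at least $h$. Hence $\|Y\|_F\ge h/\sqrt d\ge\bar\Lambda/c_0$, and (5) gives $G(Y)\le0$. By concavity, $G(X')\le\rho^2G(Y)\le0$. ∎

**Proof of Lemma 3.** Lemma 1 of [8] states the following. For any $n\times d$ matrix $U$ and any $k>0$, there is a diagonal $D$ with diagonal entries in $[0,1]$, at most $kd$ of them different from one, such that all leverage scores of $DU$ are at most $1/k$. Take $U$ with column space $E$. The $i$-th leverage score is the maximum of $z_i^2$ over the unit ball of $DE$, so (i) follows.

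For (ii), suppose that $\|P_{DE}\,y\|_2\le c_0\sqrt k$. Let $z=Dx$ and $r=\|z\|_2$. By (i),
$$\sum_i\min(z_i^2,|z_i|)\ge\frac{r^2}{\max(1,\|z\|_\infty)}\ge\min(r^2,\sqrt k\,r).\tag{6}$$
Therefore
$$\sum_i\ell_{y_i}(z_i)\le c_0\big(\sqrt k\,r-\min(r^2,\sqrt k\,r)\big)\le k.$$
By (2), we have $\ell_{y_i}(x_i)\le\ell_{y_i}(z_i)+L$ on each of the at most $kd$ modified coordinates. Thus $\sum_i\ell_{y_i}(x_i)\le(L+1)kd$. ∎

**Proof of Lemma 4.** Let $Z$ have rank at most $d$ and vanish outside a set $H$ of $h$ rows. Let $E$ be its column space, and let $r_*=\lceil\log_2h\rceil$. For $0\le r<r_*$, take $D_r$ from Lemma 3 with $k=2^r/d$. Let $H_r$ be the set of coordinates in $H$ modified by at least one of $D_0,\dots,D_r$, and put $H_{r_*}=H$. Then $|H_r|\le2^{r+1}$ for all $r\le r_*$.

We define two families of subspaces of $\mathbb R^n$ by setting coordinates to zero:

- $E_r$ is the restriction of $D_rE$ to $H_r$, for $0\le r<r_*$;
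- $F_r$ is the restriction of $E$ to $H_r\setminus H_{r-1}$, for $1\le r\le r_*$.

Each has dimension at most $d$ and is supported on at most $2^{r+1}$ coordinates. Since $D_r$ is the identity on $H\setminus H_r$,
$$D_rE\subseteq E_r\oplus F_{r+1}\oplus\dots\oplus F_{r_*},\tag{7}$$
and this sum is orthogonal.

Let $y_j$ be column $j$ of $\bar B$, and let $g_j=\sum_i\ell_{\bar B_{ij}}(Z_{ij})\le Lh$. If $g_j>L+1$, there is $0\le r<r_*$ with
$$(L+1)2^r<g_j\le(L+1)2^{r+1}.$$
Lemma 3 then gives $g_j\le Cd\,\|P_{D_rE}\,y_j\|_2^2$. Using (7) and summing over $j$, we obtain
$$G(Z)\le(L+1)n+Cd\sum_P\operatorname{Tr}(P\bar B^2),\tag{8}$$
where $P$ runs over the projections on the spaces $E_r$ and $F_r$.

Let $P$ be one of these projections, supported on at most $s$ coordinates. The entries of $\bar B$ lie in $[-1,1]$, so
$$\operatorname{Tr}(P\bar B^2)\le sn,\qquad |\operatorname{Tr}(P\bar B)|\le\|P\|_F\,s\le\sqrt d\,s.$$
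The spectrum of $\bar B$ lies in $[-b,\bar a]$, where $\bar a=a+1\le Ca$. Hence $\bar B^2\preceq(\bar a-b)\bar B+\bar abI$. Combining these bounds,
$$\operatorname{Tr}(P\bar B^2)\le\min(sn,d\bar ab)+(\bar a+b)\sqrt d\,s.$$

We sum over $s=2,4,\dots,2^{r_*+1}\le4h$, using each value at most twice. The first terms sum to at most $Cdab\log(2+hn/(dab))$. The second terms sum to at most $C(a+b)\sqrt d\,h$. We substitute in (8), and absorb $(L+1)n$ using $n\le Cab$. ∎

**Proof of Theorem 1.** The integer in Lemma 2 satisfies $h\le C\sqrt d\,\Lambda\le Cda$. By Lemma 4 and (4),
$$\mathrm{OPT}\le C\Lambda^2+Cd^2(a+b)\Lambda+Cd^2ab\log\frac nb\le Cd^2\Big(1+\kappa\log\frac nb\Big)\Lambda^2.$$
Both $\mathrm{SPEC}$ and $\mathrm{ALG}$ are at least $\Lambda^2$, which gives the first bound in each minimum.

Using $R(h)\le Lhn$ instead, together with $\Lambda\le n$, we obtain $\mathrm{OPT}\le C\sqrt d\,n\Lambda$. The two remaining bounds follow from
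$$\mathrm{SPEC}\ge\Lambda^2\ge c\sqrt d\,\Lambda,\qquad \mathrm{ALG}\ge\max(\Lambda^2,\eta n/8)\ge c\sqrt n\,\Lambda.\qquad∎$$

**Proof of Theorem 2.** (i) We will choose a large absolute constant $K$, and then a small $\epsilon>0$ depending on $K,d,\eta$. Replace $\alpha$ by the largest power of four not exceeding $\min(\alpha,\epsilon n)$, and do the same for $\beta$. This changes them by bounded factors and leaves them at least $\sqrt n/4$. Put
$$m=\min(\alpha,\beta),\qquad M=\max(\alpha,\beta),\qquad J=\Big\lfloor\log_4\frac n{32M}\Big\rfloor.$$
Then $4^J\le m/2$, and $J\ge c\log(n/M)$ when $\epsilon$ is small.

*Construction.* Choose disjoint blocks of nodes with sizes
$$|S_j|=4^{-j}m,\qquad |T_j|=4^jM\qquad(1\le j\le J),$$
and further blocks $U_0,\dots,U_d$ of size $u=2\lfloor n/(4d+4)\rfloor$. All sizes are even, and their sum is less than $n$. Let $S=\bigcup_jS_j$. Define a symmetric matrix $W_0$ by the table below, with all other entries zero.

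| Block | Entry of $W_0$ |
|---|---|
| $S\times S$ | $1$ |
| $S_i\times T_j$ for $i\ge j$, and its transpose | $1$ |
| $T_j\times T_j$ | $(\alpha-\beta)/(4^jM)$ |
| $U_0\times U_0$ | $-K\beta/u$ |
| $U_k\times U_k$ for $1\le k\le d$ | $K\alpha/u$ |

For small $\epsilon$, the entries lie in $[-1,1]$. Choose $s\in\{\pm1\}^n$ with sum zero on each block, and let $W=\operatorname{diag}(s)W_0\operatorname{diag}(s)$. Then $W\mathbf 1=0$. Draw each edge $xy$ independently with probability $(1+W_{xy})/2$.

*Spectrum.* Omit the block $S\times S$ for the moment. On the normalized indicators of the sets $S_i$ and $T_j$, the matrix $W_0$ acts as
$$\begin{pmatrix}0&F\\F^T&(\alpha-\beta)I\end{pmatrix},\qquad F_{ij}=2^{j-i}\sqrt{\alpha\beta}\;\mathbf 1_{\{i\ge j\}}.$$
Its eigenvalues satisfy $\lambda(\lambda-\alpha+\beta)\le\|F\|^2\le4\alpha\beta$, so they lie in $[-4\beta,4\alpha]$. The omitted block is positive semidefinite, with norm at most $\alpha$. Thus $W$ has the eigenvalue $K\alpha$ with multiplicity $d$, the eigenvalue $-K\beta$, and all other eigenvalues in $[-4\beta,5\alpha]$.

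The density has mean $1/2+O(1/n)$ and standard deviation $O(1/n)$. Also, $\|A-\mathbb EA\|=O(\sqrt n)$ with high probability, because the entries above the diagonal are independent and bounded [13]. We may therefore fix a graph with $p=1/2+o(1)$ and $\|2B-W\|\le C_1\sqrt n\le 4C_1m$, where $C_1$ is absolute.

For large $K$, Weyl's inequality gives $\alpha\le a\le K\alpha$ and $\beta\le b\le K\beta$. Let $P$ and $P_0$ project on the top $d$ eigenvectors of $B$ and $W$, respectively. For large $K$, the Davis–Kahan theorem gives $\|P-P_0\|\le1/10$.

*Optimal gain.* Set $v_x=s_x\tau^{2i+1}$ on $S_i$, set $v_y=s_y\tau^{-2j}$ on $T_j$, and place all other nodes at zero. Let $\tau\to\infty$. On $S\times S$, and on $S_i\times T_j$ with $i\ge j$, an edge is present exactly when $s_xs_y=1$. These pairs are fit perfectly in the limit, and all other products tend to zero. Each perfectly fit pair gains at least $1/2$. Since $|S_j||T_j|=\alpha\beta$, we have $\mathrm{OPT}\ge J\alpha\beta/2$.

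*Spectral gain.* Let $X=\sum_{k\le d}t_ke_ke_k^T$ with $t_k\ge0$, and suppose first that $r=\|X\|_F\le u$. Put $X_0=P_0XP_0$. Since $X=PXP$, we have $\|X-X_0\|_F\le r/5$.

The matrix $X_0$ is supported on the blocks $U_k\times U_l$ with $k,l\ge1$, and its entries have constant absolute value on each block. Hence its entries are at most $r/u\le1$ in absolute value, and its diagonal carries at most a fraction $1/u$ of $\|X_0\|_F^2$. Truncation to $[-1,1]$ is 1-Lipschitz and fixes $X_0$, so
$$\Big(\sum_{x\ne y}\min(X_{xy}^2,1)\Big)^{1/2}\ge\frac{4r}5\sqrt{1-1/u}-\frac r5\ge\frac r2.$$
By (1), $2\Gamma(X)\le\Lambda r-c_0r^2/4$. Since $\Lambda\le\sqrt d\,K\epsilon n$, this bound is negative at $r=u$ when $\epsilon$ is small. By concavity along rays, $\Gamma(X)$ is also negative when $r>u$. Therefore $\mathrm{SPEC}\le\Lambda^2/(2c_0)\le C_d\alpha^2$.

The ratio $\mathrm{OPT}/\mathrm{SPEC}$ is always at least one, so it is at least $c_d(1+(\beta/\alpha)\log(n/M))$. Since $(\beta/\alpha)\log(M/\beta)\le1$, we may replace $M$ by $\beta$. This proves (i).

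(ii) Take the complete bipartite graph whose sides differ in size by at most one, and let $s\in\{\pm1\}^n$ indicate the sides. Add $d+1$ disjoint edges within one side, with adjacency matrix $Q$. Then $1/2\le p=1/2+o(1)$, and
$$B=Q+pI-\tfrac12ss^T-(p-\tfrac12)\mathbf 1\mathbf 1^T.$$
The largest eigenvalue is $1+p$. Its eigenspace is $\{x:Qx=x,\ s^Tx=0\}$, which has dimension $d$ and is supported on $2d+2$ nodes. Hence $\mathrm{SPEC}\le L\binom{2d+2}2$, while $\mathrm{OPT}\ge\eta n/8$ by Lemma 1. ∎

**Proof of Lemma 5.** Let $s\in\{\pm1\}^N$ indicate the two parts. We have
$$\bar B=A^\circ+I-p\mathbf 1\mathbf 1^T,\qquad \mathbb EA^\circ=\tfrac34\mathbf 1\mathbf 1^T-\tfrac14ss^T-\tfrac12I.$$
Thus $\bar B=Y-\frac14ss^T$, where
$$Y=(A^\circ-\mathbb EA^\circ)+\tfrac12I+(\tfrac34-p)\mathbf 1\mathbf 1^T.$$
In particular, $\langle\bar B,X\rangle\le\langle Y,X\rangle$ for every $X\succeq0$.

*A uniform bound on the noise.* Call $\Pi$ a *pattern* if
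$$\Pi_{ij}=\operatorname{sign}(X_{ij})\,\mathbf 1_{\{|X_{ij}|>\tau\}}$$
for some $\tau>0$ and some $X\succeq0$ of rank at most $d$. Let $|\Pi|$ be its number of nonzero entries, and let $r(\Pi)$ be its number of nonzero rows.

Once the $r$ nonzero rows are chosen, a pattern is determined by the signs of at most $2r^2$ polynomials $v_i\cdot v_j\pm1$ in $rd$ variables. By Warren's theorem [14], in the form that allows zero signs [15], $M$ real quadratic polynomials in $t$ variables have at most $(CM)^t$ sign vectors. Hence there are at most $N^{Cdr}$ patterns with $r$ nonzero rows.

For a fixed nonzero pattern, Hoeffding's inequality gives
$$\Pr\big(\langle A^\circ-\mathbb EA^\circ,\Pi\rangle>t\big)\le\exp(-t^2/|\Pi|).$$
Since $r\le|\Pi|\le rN$, the other two terms of $Y$ contribute at most $r/2+|\Pi|/\sqrt N\le2\sqrt{|\Pi|r}$. A union bound shows that, with high probability, all patterns and all admissible $p$ satisfy
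$$\langle Y,\Pi\rangle\le C_d\sqrt{|\Pi|\,r(\Pi)\log N}.$$
By the arithmetic–geometric mean inequality, there is then $C_2=C_2(d,\eta)$ such that
$$\langle Y,\Pi\rangle\le\frac{c_0}2\,\theta\,|\Pi|+\frac{C_2\,r(\Pi)\log N}{\theta}\qquad\text{for all }\theta>0.\tag{9}$$

*Bounding the gain.* Let $X\succeq0$ have rank at most $d$. Apply Lemma 3 to its column space with $k=2C_2c_0^{-1}\log N$, and put $X'=DXD$. By (3),
$$G(X)\le G(X')+C_dN\log N.$$

Let $\Pi_\tau$ be the pattern of $X'$ at level $\tau$, and let $\Phi=\sum_{i,j}\min(X_{ij}'^2,|X'_{ij}|)$. Then
$$X'=\int_0^\infty\Pi_\tau\,d\tau,\qquad\int_0^\infty\min(\tau,1)\,|\Pi_\tau|\,d\tau\le\Phi.$$
By (6) and Lemma 3(i), a column $z$ of $X'$ with $\|z\|_\infty>1$ contributes at least $\|z\|_2^2/\|z\|_\infty\ge k\|z\|_\infty$ to $\Phi$. Since $X'$ is symmetric, this gives
$$\int_1^\infty r(\Pi_\tau)\,d\tau\le\Phi/k.$$

For $\tau<1/N$, we use $\langle Y,\Pi_\tau\rangle\le2N^2$. For $\tau\ge1/N$, we use (9) with $\theta=\min(\tau,1)$, and we bound $r(\Pi_\tau)$ by $N$ when $\tau\le1$. Integrating,
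$$\langle Y,X'\rangle\le2N+\frac{c_0}2\Phi+C_2N\log^2N+\frac{C_2\log N}k\Phi\le c_0\Phi+C_dN\log^2N.$$
By (1), $G(X')\le\langle Y,X'\rangle-c_0\Phi\le C_dN\log^2N$. The lemma follows from $2\Gamma(X)\le G(X)$. ∎

**Proof of Theorem 3.** Take a planted clique instance on $m$ nodes, with $\epsilon=\delta/2$. Let $A^\circ$ be its join with an independent copy $A'$ of $\mathcal G(m,1/2)$, and let $N=2m$. Replace each node by a clique of $w$ twins, where $w$ is chosen below. The resulting graph has $n=wN$ nodes and adjacency matrix
$$A=(A^\circ+I)\otimes\mathbf 1_w\mathbf 1_w^T-I.$$
The planted clique adds $O(N)$ edges to $A^\circ$. Under both hypotheses, the density $p$ of $A$ therefore satisfies $|p-3/4|\le N^{-1/2}$ with high probability.

*The value of $\kappa$.* The centered matrix is
$$B=(A^\circ+I-p\mathbf 1\mathbf 1^T)\otimes\mathbf 1_w\mathbf 1_w^T-qI.$$
Consider vectors that are constant on twins, supported on the second part, and orthogonal to $\mathbf 1$. The Courant–Fischer theorem gives $a\ge w\lambda_2(A')-1$. By Wigner's semicircle law, $\lambda_2(A')\ge c\sqrt N$ with high probability. Since $b\le wN$, we obtain $\kappa\le C_3\sqrt N$ for an absolute constant $C_3\ge1$.

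Choose $w=\lceil(C_3\sqrt N)^{1/\gamma}/N\rceil$. Then $n$ is polynomial in $N$, and with high probability
$$\kappa\le C_3\sqrt N\le n^\gamma\le2C_3\sqrt N.$$

*Without a planted clique.* Given an embedding of $A$, choose one twin of each node, uniformly and independently. This gives a random embedding of $A^\circ$. Its expected gain at baseline $p$ is $w^{-2}$ times the gain of the original embedding over pairs that are not twins. Pairs of twins gain at most $LNw^2$ in total. By Lemma 5, with high probability,
$$\mathrm{OPT}\le C_d\,w^2N\log^2N.\tag{10}$$

*With a planted clique.* Place the twins of the clique nodes at $\tau^2$, the twins of the second part at $\tau^{-1}$, and all other nodes at zero. As $\tau\to\infty$, the products tend to $+\infty$ within the clique and between the clique and the second part. All these pairs are edges, and all other products tend to zero. Hence
$$\mathrm{OPT}\ge w^2m^{3/2-\epsilon}\log(1/p).$$
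Since $n^{\gamma-\delta}\le2C_3N^{1/2-\delta}$, we obtain
$$n^{-(\gamma-\delta)}\,\mathrm{OPT}\ge c\,w^2N^{1+\delta/2}.\tag{11}$$

Suppose that an algorithm as in the theorem exists. The gain of a returned embedding can be computed to within one in polynomial time. Run the algorithm $N$ times, and compare the median of the resulting values with $w^2N\log^3N$. By (10) and (11), this test detects the planted clique with both error probabilities tending to zero, contrary to the conjecture. ∎
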